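\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\rsc}{\varrho_{\mathrm{sc}}}
\newcommand{\gsc}{\gamma^{\mathrm{sc}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Gap statistics via a Harnack inequality]{Gap Statistics under Dyson
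Brownian Motion for Covariance Matrices via a Harnack Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V$ be a deterministic real $M\times N$ matrix with $1\le M/N\le C$.
Suppose that its singular values have density of order one, down to a scale
$g\ge 1/N$, in an interval of width $G=O(1)$, and that they are bounded away
from zero if $M>N$. We give a short proof of K.~Yang's gap universality theorem:
after Brownian motion for a time $gN^{\omega}\le t\le GN^{-\omega}$, the gaps at
a fixed index in the middle of the interval, away from the hard edge, agree with
those of the GOE up to a polynomially small error. Relaxation is deduced from a
dimension-free Harnack inequality for eigenvalue gaps, which takes one
integration by parts to prove. We use no earlier universality theorem, level
repulsion estimate or parabolic regularity theory.
\end{abstract}

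\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Wigner, Dyson, Gaudin and Mehta predicted that the eigenvalue spacings of a large
random matrix remember only its symmetry class. The dynamical approach to this
prediction \cite{ESY} is based on Dyson's Brownian motion (DBM) \cite{D} and has
three steps.
\begin{itemize}
\item Step 1: Locate the eigenvalues by a local law.
\item Step 2: Check that a short run of DBM does not change the local statistics.
\item Step 3: Prove that a short run of DBM makes the local statistics Gaussian.
\end{itemize}
For symmetric matrices with deterministic initial data, Step 3 is due to Landon
and Yau \cite{LY}; see also Erd\H os and Schnelli \cite{ES}. These proofs need
level repulsion and the H\"older regularity theory of \cite{EY}. Landon, Sosoe and
Yau \cite{LSY} use homogenization instead. The shortest earlier argument we know
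for a gap of fixed index is that of Bourgade \cite{Bo}, written for generalized
Wigner matrices. It combines a coupling, a stochastic advection equation, a
maximum principle, finite speed of propagation and an induction over space-time
windows. Recently Bourgade and Huang \cite{BH} characterized the sine process by
its loop equations, by solving a holonomic system. Their criterion gives
convergence of the point process, rather than a rate at a fixed index.

Covariance matrices with independent entries are treated in \cite{ESYY,PY}. For
deterministic initial data, gap universality in the bulk is the main theorem of
Yang \cite{Y}. The argument there derives a local law by Schur complements and
fluctuation averaging, applies the short-range approximation of \cite{LSY}, and
then appeals to the results of \cite{LY} for the Wigner flow.

We prove Yang's theorem directly. The main observation is
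Proposition~\ref{prop:harnack}. If $Z$ is a GOE matrix with entries of order one
and $\|A-A'\|\le\delta\sqrt T$ with $\delta\le1$, then the gaps of $A+\sqrt TZ$
are stochastically smaller than $1+O(\delta)$ times those of $A'+\sqrt{T'}Z$,
where $T'=T/(1+\delta)^2$. This holds in every dimension and needs no information
on the spectra of $A$ and $A'$. Two more steps remain. First, near a given index
the particles stay close to an arithmetic progression (Section~\ref{sec:law}).
Second, for a short time the distant particles can be deleted
(Section~\ref{sec:cutoff}). Both steps are proved in full. Apart from textbook
facts, we quote only the basic properties of the free convolution, the eigenvalue
SDEs, and rigidity for the GOE. We do not obtain the optimal rate of \cite{Bo} or
the fixed energy statement of \cite{LSY}.

Several ideas are borrowed. Waiting for rigidity and then working on a much
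shorter time scale, on which distant particles act as an external field, goes
back to \cite{ES,LY,LSY} and is also the plan of \cite{Y}. Our local law uses the
random characteristics of von Soosten and Warzel \cite{SW}, with errors integrated
as in Huang and Landon \cite{HL}. Rotations of two eigenvectors drive the
eigenvector flow of \cite{BY}. Paying for a displacement with a change of time is
the idea of the Li--Yau inequality \cite{LiY}. Tsai \cite{Ts} compares the gaps of
two DBMs when the initial gaps are ordered, and Suzuki \cite{Su} proves a
dimension-free Harnack inequality for DBM with an $\ell^2$ cost. We have not found
Proposition~\ref{prop:harnack}, whose cost is an operator norm, in the literature.

\subsection{Notation}
Constants $c,C>0$ may change from line to line and depend only on parameters
declared to be fixed. The dimension $N$ is always large. An event holds
\emph{with overwhelming probability} if, for each fixed $D$, it has probability at
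least $1-N^{-D}$ for large $N$. For matrices, $\|\cdot\|$ is the operator norm.

\section{The matrix flow and the free convolution}

Fix $C_0\ge1$ and $0<\omega<1$. Let $V$ be a deterministic real $M\times N$ matrix
with $N\le M\le C_0N$ and singular values $V_1,\dots,V_N$. Let $B(s)$ be an
$M\times N$ matrix of independent standard Brownian motions, and put
\[
H(s)=V+\frac{B(s)}{\sqrt N},\qquad
X(s)=\begin{pmatrix}0&H(s)\\H(s)^*&0\end{pmatrix},\qquad a=\frac{M-N}{2N}.
\]
The spectrum of $X(s)$ consists of $M-N$ trivial zeros and of
$\lambda_1(s)\le\dots\le\lambda_{2N}(s)$, the singular values of $H(s)$ and their
negatives. We write
\[
\mu=\frac1{2N}\sum_{k=1}^N(\delta_{V_k}+\delta_{-V_k}),\qquad
m_0(z)=\int\frac{\mu(\mathrm dy)}{y-z},\qquad I_q=(E_0-qG,E_0+qG).
\]

\begin{definition}
Let $1/N\le g\le G\le C_0$. We call $V$ \emph{$(g,G)$-regular at $E_0$} if
\begin{equation}\label{eq:reg}
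C_0^{-1}\le\im m_0(x+\ii\eta)\le C_0\qquad(x\in I_1,\ g\le\eta\le10),
\end{equation}
and if, in the case $M>N$, also $\min_kV_k\ge C_0^{-1}$.
\end{definition}

From now on $V$ is $(g,G)$-regular at $E_0$, and
\begin{equation}\label{eq:time}
gN^{\omega}\le t\le GN^{-\omega}.
\end{equation}

\subsection{The free convolution}
We use the following facts from \cite{Bi}. For $z\in\C_+$, the equation
$m_t(z)=m_0(z+tm_t(z))$ has a unique solution in $\C_+$. The function $m_t$
extends continuously to $\R$ and is the Stieltjes transform of the probability
density $\varrho_t=\pi^{-1}\im m_t$, which is even. If $w\in\C_+$ and
$w-tm_0(w)\in\C_+\cup\R$, then $m_t(w-tm_0(w))=m_0(w)$.

With $\rsc$ the semicircle density on $[-2,2]$, the classical locations are the
smallest solutions of
\[
\int_{-\infty}^{\gamma_{i,t}}\varrho_t=\frac i{2N}=\int_{-\infty}^{\gsc_i}\rsc .
\]

\begin{lemma}\label{lem:fc}
Let $\gamma\in I_{3/4}$, $m_*=m_t(\gamma)$ and $w_*=\gamma+tm_*$. Then
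$m_*=m_0(w_*)$ and
\[
c\le\im m_*\le C,\qquad |m_*|\le C\log N,\qquad
t\int\Big(\im\frac1{y-w_*}\Big)^2\mu(\mathrm dy)\ge c.
\]
If $M>N$, then $|\gamma|\ge c$.
\end{lemma}

\begin{proof}
The kernel $p_\eta(y)=\eta/(y^2+\eta^2)$ satisfies $p_\eta\le1/\eta$, and
$p_\eta(y)\le2p_{K\eta}(y)/K$ for $|y|\ge K\eta$. Taking $K=4C_0^2$ and using
\eqref{eq:reg}, we get
\begin{equation}\label{eq:mass}
\mu([x-K\eta,x+K\eta])\ge\eta/(2C_0)\qquad(x\in I_1,\ g\le\eta\le10/K).
\end{equation}
Integrating $|m_0'|\le\im m_0/\eta$ down from height $10$ gives
\begin{equation}\label{eq:log}
|m_0(x+\ii\eta)|\le C\log N\qquad(x\in I_1,\ g\le\eta\le10).
\end{equation}
For $x\in I_1$, the strictly decreasing function $v\mapsto t\im m_0(x+\ii v)/v$
equals $1$ at a point $v(x)\in[t/C_0,C_0t]$, which is continuous in $x$. For
$w=x+\ii v(x)$, the number $w-tm_0(w)$ is real and equals $x+O(t\log N)=x+o(G)$.
So it equals $\gamma$ for some $x\in I_1$, and then $w=w_*$. The claims follow from
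\eqref{eq:reg}, \eqref{eq:log} and \eqref{eq:mass} at this point.
\end{proof}

\subsection{Main results: gap and correlation universality}
Let $\nu_1<\dots<\nu_{2N}$ be the eigenvalues of a $2N\times2N$ GOE matrix,
normalized to have limiting density $\rsc$.

\begin{theorem}\label{thm:gap}
Let $V$ be $(g,G)$-regular at $E_0$ and let $t$ satisfy \eqref{eq:time}. Suppose
that $\gamma_{i,t}\in I_{1/2}$, $|i-N|\ge N^\omega$ and
$N^\omega\le j\le2N-N^\omega$. Then for $O\in C_c^\infty(\R^n)$ and integers
$|k_1|,\dots,|k_n|\le N^{\omega/400}$,
\[
\Big|\E\,O\Big(\big(2N\varrho_t(\gamma_{i,t})(\lambda_i(t)-\lambda_{i+k_r}(t))\big)_{r\le n}\Big)
-\E\,O\Big(\big(2N\rsc(\gsc_j)(\nu_j-\nu_{j+k_r})\big)_{r\le n}\Big)\Big|
\le CN^{-\omega/400},
\]
where $C$ depends only on $C_0$, $\omega$, $n$ and $\|O\|_{C^1}$.
\end{theorem}

The same proof gives averaged correlation functions.

\begin{theorem}\label{thm:corr}
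Let $V$ and $t$ be as above, and suppose $E_0\ge G/2$. Fix $\beta>0$,
$E'\in(-2,2)$ and $O\in C_c^\infty(\R^n)$, and let
$N^\beta\le\Lambda\le N^{\omega/2}$. Put
\[
\mathcal O(x)=\frac1{2\Lambda}\int_{-\Lambda}^{\Lambda}\
\sum_{k_1,\dots,k_n\ \mathrm{distinct}}O(x_{k_1}-v,\dots,x_{k_n}-v)\dd v .
\]
If $x_k=2N\varrho_t(E_0)(\lambda_k(t)-E_0-ta/E_0)$ and $y_k=2N\rsc(E')(\nu_k-E')$,
then $\E\,\mathcal O(x)-\E\,\mathcal O(y)\to0$.
\end{theorem}

\subsection{Comparison with Yang's formulation}
Theorem~\ref{thm:gap} contains the gap theorem of \cite{Y}. We read that theorem
with the following conventions. The ratio $M/N$ is bounded. The $V_k$, which come
from a singular value decomposition, are nonnegative. The undefined scale $\ell$
is $g$. Quantiles refer to $2N$ eigenvalues, matching the GOE of dimension $2N$ in
\cite[Section 5]{Y}.

The times in \cite{Y} are $gN^\omega\le t\le gN^{\omega+\delta}$ with
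$G\ge N^{\e_1}g$. They satisfy \eqref{eq:time} once $2\omega+\delta\le\e_1$. The
bound \eqref{eq:reg} is assumed there for $N^{-1}\sum\delta_{V_k}$ in place of
$\mu$. In that case \eqref{eq:mass} holds for this measure, so
$I_1\subset[-Kg,\infty)$. Hence $p_\eta(x+V_k)\le Cp_\eta(x-V_k)$ for $x\in I_1$
and $\eta\ge g$, and $\mu$ satisfies \eqref{eq:reg} with a larger constant. Also
$E_0\ge G/2$ and $I_{3/4}\subset(0,\infty)$. As $\varrho_t\ge c$ on $I_{3/4}$, the
condition $\gamma_{i,t}\in I_{1/2}$ forces $i-N$ and $2N-i$ to exceed
$cNG\ge N^\omega$. So our restrictions on the indices hold automatically, with
$j=i$. The bound on $\|V\|$ in \cite{Y} is not needed.

The correlation theorem in \cite{Y} is centered at $E_0$ and not at $E_0+ta/E_0$.
The two agree when $M=N$. When $M>N$, the trivial zeros move the spectrum by
$ta/E_0$, which is comparable to the scale on which $\varrho_t$ can vary. We claim
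only the shifted version.

\section{Local law and rigidity}\label{sec:law}

\subsection{Main estimate}
Fix $0<\e<\omega/10$, and let $\gamma\in I_{1/2}$ be positive. With $m_*,w_*$ as in
Lemma~\ref{lem:fc}, set
\[
\varrho=\varrho_t(\gamma),\qquad i=2N\int_{-\infty}^\gamma\varrho_t,\qquad
E=\gamma+\frac{ta}\gamma,\qquad u_*=m_*-\frac a\gamma,\qquad h=N^{-\omega/10}.
\]
In this section $i$ need not be an integer. Note that $t\le Ch^{10}$ and
$Nt\ge h^{-10}$, and that either $a=0$ or $\gamma\ge c$. Let
$\cN_s(x)=\#\{k:\lambda_k(s)\le x\}$.

\begin{prop}\label{prop:rigid}
With overwhelming probability, for all $s\in[t-th^4,t]$ and all $x\le x'$ in
$J=[E-th/4,E+th/4]$,
\begin{align}
\cN_s(x')-\cN_s(x)&=2N\varrho(x'-x)+O\big(Nh(x'-x)+N^{3\e}\big),\label{eq:count}\\
\cN_s(E)&=i+O(Nth^2).\label{eq:index}
\end{align}
Consequently, for indices $k,l$ within $Nth^{3/2}$ of $i$, we have
$\lambda_k(s),\lambda_l(s)\in J$ and
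\begin{equation}\label{eq:spacing}
2N\varrho\,(\lambda_k(s)-\lambda_l(s))=k-l+O(h|k-l|+N^{3\e}).
\end{equation}
\end{prop}

\subsection{Characteristics}
For $z\in\C_+$, define
\[
\ell_s(z)=\frac1{2N}\Tr\log(z-X(s)),\qquad
u_s(z)=-\ell_s'(z)=\frac1{2N}\Tr(X(s)-z)^{-1},
\]
so that $u_0(z)=m_0(z)-a/z$. A \emph{characteristic} is a solution of
$\dot z_r=-u_r(z_r)$ in $\C_+$. Its height $\eta_r=\im z_r$ decreases. So for each
$s$ and $z\in\C_+$ there is a unique characteristic on $[0,s]$ with $z_s=z$, and it
depends continuously on $z$.

\begin{lemma}\label{lem:char}
With overwhelming probability, every characteristic with $s\le t$,
$|z_s-\gamma|\le h^4$ and $\eta_s\ge1/N$ satisfies, for all $r\le s$, the bound
$|z_r-\gamma|\le2h^4$ and
\begin{align}
u_r(z_r)&=u_0(z_0)+\int_0^r\frac{a^2}{z_v^3}\dd v+O\Big(\frac{N^\e}{N\eta_s}\Big),
\label{eq:u}\\
\ell_r(z_r)&=\ell_0(z_0)+\frac12\int_0^r\Big(u_v(z_v)^2+\frac{a^2}{z_v^2}\Big)\dd v
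+O\Big(\frac{N^\e}N\Big).\label{eq:l}
\end{align}
\end{lemma}

\begin{proof}
Let $\cG=(X-z)^{-1}$ and $\eta=\im z$. The Ward identity
$\|\cG\|_{\mathrm{HS}}^2=2N\im u/\eta$ gives $|u|^2\le C\im u/\eta$ and
$|u'|\le\im u/\eta$. Along a characteristic, $\im u\dd r=-\mathrm d\eta$. Thus
$\eta_0^2\le\eta_s^2+Ct\le1$ and $\int_0^s|u|^2\dd r\le C\log N$. It follows that
$|z_r-z_s|\le C\sqrt{t\log N}\le h^4$.

Let $p$ run over the first $M$ coordinates and $q$ over the last $N$. The two
partial traces of $\cG$ are $\sum_p\cG_{pp}=N(u-a/z)$ and
$\sum_q\cG_{qq}=N(u+a/z)$. So It\^o's formula at fixed $z$ reads
\[
\mathrm d\ell=-\frac12\Big(u^2-\frac{a^2}{z^2}\Big)\mathrm dr
+N^{-3/2}\sum_{p,q}\cG_{pq}\dd B_{pq}-\frac1{2N^2}\sum_{p,q}(\cG_{pq})^2\dd r,
\]
and its derivative in $z$ is
\[
\mathrm du=\Big(uu'+\frac{a^2}{z^3}\Big)\mathrm dr
-N^{-3/2}\sum_{p,q}(\cG^2)_{pq}\dd B_{pq}
+\frac1{N^2}\sum_{p,q}\cG_{pq}(\cG^2)_{pq}\dd r.
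\]
Consider first the characteristic from a deterministic point of height at most $1$.
It is adapted. Its motion adds $u^2\dd r$ to the first equation and $-uu'\dd r$ to
the second, which yields the main terms of \eqref{eq:l} and \eqref{eq:u}. Stop it
when it reaches a given height $\eta\ge1/(4N)$. By the Ward identity and
$\|\cG\|\le1/\eta_r$, the remaining drifts of $\ell$ and $u$ integrate to at most
\[
\frac CN\int_\eta^1\frac{\mathrm dy}y\le\frac{C\log N}N
\qquad\text{and}\qquad
\frac CN\int_\eta^1\frac{\mathrm dy}{y^2}\le\frac C{N\eta}.
\]
In the same way, the quadratic variations are at most $CN^{-2}\log N$ and
$C(N\eta)^{-2}$. Apply the exponential martingale inequality for each dyadic $\eta$.
With overwhelming probability, \eqref{eq:u} and \eqref{eq:l} then hold down to
height $1/(2N)$, for all starting points in an $N^{-10}$-net of
$\{|z_0-\gamma|\le1,\ \eta_0\ge1/N\}$ of polynomial size.

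Finally, $|\partial z_r/\partial z_0|\le\exp\int_0^r|u'|\dd v\le\eta_0/\eta_r$. So
if $\eta_s\ge1/N$ and we slide $z_0$ to the nearest net point, the characteristic
stays above height $1/(2N)$ and moves by at most $2N^{-9}$. At these heights every
term in \eqref{eq:u} and \eqref{eq:l} is $CN^4$-Lipschitz in the path. The
estimates therefore extend to all characteristics.
\end{proof}

\subsection{The self-consistent equation}
We work on the event of Lemma~\ref{lem:char}, and let $s\in[t-th^4,t]$. Put
\[
\eta_*=N^{2\e-1},\qquad \cD=\{z:|z-E|\le th,\ \im z\ge\eta_*\},\qquad
\cE=\cE(z)=h^3+\frac{N^\e}{N\im z}.
\]
Note that $\cE=o(1)$ uniformly on $\cD$.

\begin{lemma}\label{lem:law}
If $z_s=z\in\cD$, then for all $r\le s$,
\[
t^{-1}|z_0-w_*|+|u_r(z_r)-u_*|\le C\big(\cE+t^{-1}|z-E|\big).
\]
\end{lemma}

\begin{proof}
Write $w=z_0$ and $\psi(w)=w-sm_0(w)$. By Lemma~\ref{lem:char},
$u_r(z_r)=m_0(w)-a/\gamma+O(\cE)$. Integrating in $r$ gives
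$\psi(w)=z-ta/\gamma+O(t\cE)$. Also $\psi(w_*)=\gamma+(t-s)m_*$. Hence
\begin{equation}\label{eq:sce}
\psi(w)-\psi(w_*)=z-E+O(t\cE),\qquad \im\psi(w)\ge-Ct\cE,\qquad \im\psi(w_*)\ge0.
\end{equation}
We have $\psi(w)-\psi(w_*)=(w-w_*)Q$ with
$Q=1-s\int(y-w)^{-1}(y-w_*)^{-1}\mu(\mathrm dy)$. Expanding the square shows that
\[
2\re Q=\frac{\im\psi(w)}{\im w}+\frac{\im\psi(w_*)}{\im w_*}
+s\int\Big|\frac1{y-w}-\frac1{y-\overline{w_*}}\Big|^2\mu(\mathrm dy).
\]
The integrand is at least $(\im(y-w_*)^{-1})^2$, so the last term is at least $c$
by Lemma~\ref{lem:fc}.

Suppose that $\im w\ge t\sqrt\cE$. Then $\re Q\ge c$, and \eqref{eq:sce} gives
$|w-w_*|\le C(|z-E|+t\cE)=o(t)$. This improves the supposition to $\im w\ge ct$.
So the set of $z\in\cD$ with $\im w\ge t\sqrt\cE$ is open and closed in the convex
set $\cD$. It contains $E+\ii th$, because $\im w\ge\im z$. Hence it is all of
$\cD$, which proves the bound on $w-w_*$. The bound on $u_r(z_r)-u_*$ follows from
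\eqref{eq:sce} and $s(m_0(w)-m_*)=w-w_*-\psi(w)+\psi(w_*)$.
\end{proof}

\subsection{Counting eigenvalues}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
By Lemma~\ref{lem:law}, on $\cD$ we have $u_s(z)=u_*+O(h+N^\e/(N\im z))$, and in
particular $|u_s|\le C\log N$. Sum the elementary estimate
\[
\arg(\ii\eta-y)=\pi\mathbf 1_{y>0}-\frac{\eta y}{y^2+\eta^2}
+O\Big(\frac{\eta^2}{y^2+\eta^2}\Big)
\]
over the eigenvalues $y$ of $X(s)-x$. The last two terms contribute
$O(N\eta|u_s(x+\ii\eta)|)$. Since any trivial zeros lie to the left of $J$, we get
a form of Pleijel's inversion formula:
\begin{equation}\label{eq:pleijel}
\im\ell_s(x+\ii\eta_*)=\pi\Big(1-\frac{\cN_s(x)}{2N}\Big)+O(\eta_*\log N)
\qquad(x\in J).
\end{equation}
Integrate $u_s=-\ell_s'$ from $x+\ii\eta_*$ to $x'+\ii\eta_*$ along the other three
sides of the square standing on this segment. The path lies in $\cD$, and the
integral is $(u_*+O(h))(x'-x)+O(N^{\e-1}\log N)$. As $\im u_*=\pi\varrho$, this
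proves \eqref{eq:count}.

For \eqref{eq:index}, apply \eqref{eq:l} to the characteristic ending at
$E+\ii th^3$. By Lemma~\ref{lem:law}, it has $z_0=w_*+O(th^3)$ and
$u_r(z_r)=u_*+O(h^3)$. Using \eqref{eq:log} and $\im(a^2/z_r^2)=O(h^4)$, we obtain
\begin{align*}
\im\ell_s(E+\ii th^3)
&=\im\Big[\int\log(w_*-y)\,\mu(\mathrm dy)+a\log w_*+\frac t2u_*^2\Big]+O(th^2)\\
&=\im\Big[\int\log(w_*-y)\,\mu(\mathrm dy)+\frac t2m_*^2\Big]+O(th^2).
\end{align*}
In the second line, $a\im\log w_*=ta\im m_*/\gamma+O(t^2\log^2N)$ has cancelled the
cross term of $\frac t2\im u_*^2$. On the other hand, for $z\in\C_+$,
\[
\int\log(z+tm_t(z)-y)\,\mu(\mathrm dy)+\frac t2m_t(z)^2
=\int\log(z-y)\varrho_t(y)\dd y,
\]
since both sides have derivative $-m_t(z)$ and equal $\log z+o(1)$ at infinity.
Letting $z\to\gamma$ shows that $\im\ell_s(E+\ii th^3)=\pi(1-i/(2N))+O(th^2)$.
Moving down to $E+\ii\eta_*$ costs $O(th^3\log N)$, and \eqref{eq:pleijel} gives
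\eqref{eq:index}.

The two estimates give $\cN_s(E\pm th/4)=i\pm(\frac12+o(1))N\varrho th$, so
$\lambda_k(s),\lambda_l(s)\in J$. Then \eqref{eq:spacing} is \eqref{eq:count} at
these two points.
\end{proof}

\section{Dyson Brownian motion: a Harnack inequality for gaps}

\subsection{The eigenvalue equations}
In this section and the next, $Z$ is a real symmetric matrix with density
proportional to $e^{-\Tr Z^2/4}$. For a symmetric matrix $A$, let $\Delta(A)$ be
the vector of gaps between its consecutive eigenvalues. For a smooth function $F$
of the gaps with bounded gradient, put
\[
\sP_rF(A)=\E\,F\big(\Delta(A+\sqrt rZ)\big).
\]
This function is smooth for $r>0$, continuous up to $r=0$, and invariant under
orthogonal conjugation. The eigenvalues of the corresponding matrix Brownian motion
do not collide at positive times and solve Dyson's equation
\cite[Section 4.3]{AGZ}:
\begin{equation}\label{eq:dbm}
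\mathrm dx_k=\sqrt2\dd B_k+\sum_{l\ne k}\frac{\mathrm dr}{x_k-x_l}.
\end{equation}
Accordingly, $\sP_rF(\diag x)$ solves the backward equation of \eqref{eq:dbm}.

By Bru's theorem \cite{Br}, the eigenvalues $\alpha_k$ of $H(s)^*H(s)$ do not
collide at positive times and solve
\[
\mathrm d\alpha_k=2\sqrt{\alpha_k/N}\dd B_k
+\frac1N\Big(M+\sum_{l\ne k}\frac{\alpha_k+\alpha_l}{\alpha_k-\alpha_l}\Big)\mathrm ds.
\]
In both equations the $B_k$ are independent standard Brownian motions. Taking square
roots and relabeling, we find for $k>N+1$
\begin{equation}\label{eq:sv}
\mathrm d\lambda_k=\frac{\mathrm dB_k}{\sqrt N}
+\frac1{2N}\Big(\sum_{l\le2N,\ l\ne k}\frac1{\lambda_k-\lambda_l}
+\frac{M-N}{\lambda_k}-\frac1{2\lambda_k}\Big)\mathrm ds.
\end{equation}

\subsection{The Harnack inequality}
We write $F_b(\Delta)=F(b\Delta)$.

\begin{prop}\label{prop:harnack}
Let $A,A'$ be real symmetric matrices of the same size. Let $T>0$, $0<\theta\le1$
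and $\kappa\ge\|A-A'\|^2/(\theta T)$. If $F$ is smooth, has bounded gradient and is
nondecreasing in each gap, then
\[
\sP_TF(A)\le\sP_{T'}F_b(A'),\qquad\text{where}\quad
T'=\frac T{(1+\theta)^2},\quad b=(1+\theta)e^\kappa.
\]
\end{prop}

\begin{proof}
Set $D=A'-A$ and $Y=(1+\theta)A'-A=\theta A+(1+\theta)D$. For $0\le s\le1$, put
$A^s=A+sY$ and
\[
\varphi(s)=\E\,F\big(e^{\kappa s}\Delta(A^s+\sqrt TZ)\big).
\]
The claim is that $\varphi(0)\le\varphi(1)$. Let $\zeta_k$ and $v_k$ be the
increasing eigenvalues and the unit eigenvectors of $A^s+\sqrt TZ$. For any matrix
$S$, write $S_{kl}=\langle v_k,Sv_l\rangle$. The eigenvalues are Lipschitz in $s$
and are almost surely simple for each $s$. So first order perturbation theory gives
\[
\varphi'(s)=e^{\kappa s}\sum_k
\E\big[\partial_kF\cdot(\kappa\Delta_k+Y_{k+1,k+1}-Y_{kk})\big].
\]

The matrix $A^s+\sqrt TZ$ has density proportional to $e^{-\Tr(\,\cdot\,-A^s)^2/4T}$.
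Given its eigenvalues, the frame $(v_k)$, taken with uniform signs, therefore has
density proportional to $\exp(\sum_k\zeta_kA^s_{kk}/2T)$ with respect to Haar
measure. Let $l=k+1$, and let $\mathcal X$ be the infinitesimal rotation
$\mathcal Xv_k=v_l$, $\mathcal Xv_l=-v_k$. It preserves Haar measure, and
\[
\mathcal XY_{kl}=Y_{ll}-Y_{kk},\qquad
\mathcal XA^s_{kk}=2A^s_{kl}=-\mathcal XA^s_{ll}.
\]
Integration by parts gives
\[
\E[\,Y_{ll}-Y_{kk}\mid\zeta\,]=\frac{\Delta_k}T\,\E[\,A^s_{kl}Y_{kl}\mid\zeta\,].
\]
Completing the square,
\[
A^s_{kl}Y_{kl}=sY_{kl}^2+\theta A_{kl}^2+(1+\theta)A_{kl}D_{kl}
\ge-\frac{(1+\theta)^2}{4\theta}D_{kl}^2\ge-\kappa T.
\]
Since $\partial_kF\ge0$ depends only on $\zeta$, we conclude that $\varphi'\ge0$.
\end{proof}

\section{Finite-window cutoff}\label{sec:cutoff}

\subsection{Windows}
Let $R$ be a large number, and put
\[
T=R^8,\qquad L=\lceil R^{40}\rceil.
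\]
In this section the indices $k,l$ run from $-L$ to $L$, and constants are absolute.

\begin{definition}
A \emph{window} is a continuous adapted process $x_{-L}(s)<\dots<x_L(s)$, for
$-T\le s\le0$, with the following two properties. First,
\[
\mathrm dx_k=\sqrt2\dd B_k+\Big(\sum_{l\ne k}\frac1{x_k-x_l}+f_k+e_k\Big)\mathrm ds,
\qquad f_k=\sum_y\frac1{x_k-y}.
\]
Here $(B_k)$ is a standard Brownian motion, $e_k$ is continuous and adapted, and $y$
runs over finitely many continuous adapted points outside $[x_{-L},x_L]$. Second,
with probability at least $1-1/L$, we have for all $s,k,l$
\begin{equation}\label{eq:good}
|x_k-x_l-(k-l)|\le R,\qquad |e_k|\le1/L.
\end{equation}
\end{definition}

No bound is assumed on the number or positions of the outside points. A \emph{gap
observable} is a smooth function $F$ of the gaps $\Delta_k=x_{k+1}-x_k$ with
$|k|\le R$, such that $\|F\|=\sup|F|+\max_k\sup|\partial_kF|$ is finite.

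\begin{prop}\label{prop:cutoff}
For every window $x$, gap observable $F$ and $0<\tau\le T$,
\[
\big|\E\,F(\Delta x(0))-\E\,\sP_\tau F(\diag x(-\tau))\big|\le CR^{-2}\|F\|.
\]
\end{prop}

Let $\sigma$ be the infimum of the times $s\ge-\tau$ at which \eqref{eq:good} fails,
with $\sigma=0$ if there are none. The force $f_k$ is nonincreasing in $k$. We first
bound its oscillation $\Pi=f_{-L}-f_L$. The reason for the bound is that a larger
oscillation would push the ends of the window inward.

\subsection{The outside force}

\begin{lemma}\label{lem:force}
We have $\E\int_{-\tau}^\sigma\Pi\dd s\le CTR\log L$.
\end{lemma}

\begin{proof}
Let $d=2L+1$, let a bar denote the average over $k$, and put $\xi_k=x_k-\bar x$.
Choose an even $C^2$ function $\phi$ that vanishes on $[-L+3R,L-3R]$, with
$0\le\phi''\le1$ and $\phi'(L-R)\ge R$. Write $\phi_k'=\phi'(\xi_k)$. By It\^o's
formula, the drift of $\Psi=\sum_k\phi(\xi_k)$ is
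\[
\Big(1-\frac1d\Big)\sum_k\phi''(\xi_k)+\sum_k\phi_k'(e_k-\bar e)
+\sum_{k<l}\frac{\phi_l'-\phi_k'}{\xi_l-\xi_k}
-\frac1d\sum_{k<l}(\phi_l'-\phi_k')(f_k-f_l).
\]
Before time $\sigma$ we have $|\xi_k-k|\le R$. So $\phi$ and its derivatives vanish
at $\xi_k$ for all but $O(R)$ indices, $|\phi_k'|\le4R$, and $0\le\Psi\le CR^3$. The
first two sums are $O(R)$. Each term of the third is at most
$\min(1,8R/|\xi_k-\xi_l|)\le CR/|k-l|$, so that sum is $O(R^2\log L)$.

All terms of the last sum are nonnegative. For each $|k|\le L/2$, the pairs $(-L,k)$
and $(k,L)$ together contribute at least $R\Pi$. The drift is therefore at most
$CR^2\log L-R\Pi/3$. Integrate up to $\sigma$ and take expectations to get
$R\,\E\int_{-\tau}^\sigma\Pi\dd s\le CR^3+CTR^2\log L$.
\end{proof}

\subsection{Deleting the outside points}

\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
Assume $\|F\|\le1$, and put $\Phi_s(x)=\sP_{|s|}F(\diag x)$ for $-\tau\le s\le0$. If
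$v_l$ are the eigenvectors of $\diag x+\sqrt{|s|}Z$, then
\[
\partial_k\Phi_s(x)=\sum_{|l|\le R}\E\big[\partial_lF\cdot(v_{l+1}(k)^2-v_l(k)^2)\big].
\]
Hence $\sum_k\partial_k\Phi_s=0$ and $\sum_k|\partial_k\Phi_s|\le CR$. The
Cauchy--Schwarz inequality, the eigenvalue equation and Weyl's inequality give
\[
\sum_k|x_k-x_0|\,v_l(k)^2\le\|(\diag x-x_0)v_l\|\le|x_l-x_0|+2\sqrt T\|Z\|.
\]
Since $\E\|Z\|\le C\sqrt L$, under \eqref{eq:good} we obtain
\begin{equation}\label{eq:weight}
\sum_k|x_k-x_0|\,|\partial_k\Phi_s(x)|\le CR\sqrt{TL}.
\end{equation}
Next, $f_0-f_k=(x_k-x_0)\sum_y(x_k-y)^{-1}(x_0-y)^{-1}$. Each term of this sum is
positive, and is largest at $k=L$ or at $k=-L$. So under \eqref{eq:good},
\begin{equation}\label{eq:force}
|f_k-f_0|\le|x_k-x_0|\Big(\frac{f_0-f_L}{x_L-x_0}+\frac{f_{-L}-f_0}{x_0-x_{-L}}\Big)
\le\frac{2\Pi}L|x_k-x_0|.
\end{equation}
By It\^o's formula, the backward equation and $\sum_k\partial_k\Phi_s=0$,
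\[
\E\,\Phi_\sigma(x(\sigma))-\E\,\Phi_{-\tau}(x(-\tau))
=\E\int_{-\tau}^\sigma\sum_k(f_k-f_0+e_k)\,\partial_k\Phi_s(x(s))\dd s.
\]
By \eqref{eq:weight}, \eqref{eq:force} and Lemma~\ref{lem:force}, the right side is
\[
O\big(R^2T^{3/2}L^{-1/2}\log L+RT/L\big)=O(R^{-2}).
\]
Finally, $|\Phi|\le1$, and $\Phi_\sigma(x(\sigma))=F(\Delta x(0))$ outside an event
of probability $1/L$.
\end{proof}

\section{Gap universality: proof of Theorem \ref{thm:gap}}

\subsection{Comparison of two windows}

\begin{prop}\label{prop:compare}
For any two windows $x,y$ with the same $R$, and any gap observable $F$,
\[
|\E\,F(\Delta x(0))-\E\,F(\Delta y(0))|\le CR^{-1}\|F\|.
\]
\end{prop}

\begin{proof}
Assume $\|F\|\le1$, and take $x$ and $y$ independent. Suppose first that $F$ is
nondecreasing. Let $\theta=R^{-3}$ and $\kappa=4R^{-3}=(2R)^2/(\theta T)$, and let
$T'$ and $b=1+O(R^{-3})$ be as in Proposition~\ref{prop:harnack}. Outside an event
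of probability $2/L$, the matrices $\diag x(-T)$ and $\diag y(-T')$ differ by a
multiple of the identity plus a matrix of norm at most $2R$. The multiple of the
identity does not affect gaps. We apply Proposition~\ref{prop:cutoff} to $x$, then
Proposition~\ref{prop:harnack}, then Proposition~\ref{prop:cutoff} to $y$:
\begin{align*}
\E\,F(\Delta x(0))&\le\E\,\sP_TF(\diag x(-T))+CR^{-2}\\
&\le\E\,\sP_{T'}F_b(\diag y(-T'))+CR^{-2}
\le\E\,F_b(\Delta y(0))+CR^{-2}.
\end{align*}
Under \eqref{eq:good}, the sum $S=\sum_{|k|\le R}\Delta_k$ is at most $4R$, so
$|F_b-F|\le(b-1)S\le CR^{-2}$. Exchanging $x$ and $y$, we find that the two
expectations differ by $O(R^{-2})$.

For general $F$, fix a smooth bounded nondecreasing Lipschitz function $\chi$ with
$\chi(v)=v$ on $[-1,1]$. Under \eqref{eq:good},
\[
F=5R\Big[\chi\Big(\frac{F+S}{5R}\Big)-\chi\Big(\frac S{5R}\Big)\Big].
\]
Both functions in the bracket are nondecreasing gap observables of bounded norm, so
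the first case applies to them.
\end{proof}

\subsection{Gap universality}
Take $R=N^{\omega/400}$ and $\e=\omega/1600$. Then $N^{3\e}=R^{3/4}$ and $hL\le2$.
The test function in Theorem~\ref{thm:gap} is a gap observable of bounded norm. By
Proposition~\ref{prop:compare}, it suffices to exhibit two windows.

\emph{The covariance flow.} Suppose $i>N$. With $\gamma=\gamma_{i,t}$ and
$\varrho=\varrho_t(\gamma)$, put
\[
x_k(s)=2N\varrho\,\lambda_{i+k}\Big(t+\frac s{2N\varrho^2}\Big).
\]
By \eqref{eq:sv}, this process solves the window equation with $e_k=-1/(2x_k)$. The
outside points are all the other rescaled eigenvalues of $X$, including the trivial
zeros. Since $T/(2N\varrho^2)\le th^4$, estimate \eqref{eq:spacing} gives the first
bound of \eqref{eq:good}, even for $|k|,|l|\le2L$. As $i-2L>N$, we also have
$x_{-L}\ge x_{-L}-x_{-2L}\ge L-R$, which gives the second bound. So $x$ is a window.
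If $i<N$, apply this argument at $-E_0$ and $-\gamma$, with central index $2N+1-i$.
Then reflect by $x_k\mapsto-x_{-k}$, which preserves windows.

\emph{The GOE.} Realize $\nu=\nu(1)$ as the spectrum at time $1$ of a symmetric
matrix Brownian motion started at zero. Let $\hat\jmath=\min(j,2N-j)$ and
$\varrho'=\rsc(\gsc_j)\asymp(\hat\jmath/N)^{1/3}$. By \eqref{eq:dbm} and scaling,
\[
y_k(s)=2N\varrho'\,\nu_{j+k}\Big(1+\frac s{2N\varrho'^2}\Big)
\]
solves the window equation with $e_k=0$. GOE rigidity \cite[Theorem 2.2]{EYY} says
that for each $r\in[1/2,1]$, with overwhelming probability,
\[
|\nu_k(r)-\sqrt r\,\gsc_k|\le N^{\e-2/3}\min(k,2N+1-k)^{-1/3}\qquad(1\le k\le2N).
\]
A union bound over a grid of mesh $N^{-10}$, with Weyl's inequality between grid
points, makes this simultaneous in $r$ at the cost of a factor $2$. The relevant
times are $r=1+O(TN^{-1/3})$, and $\rsc=\varrho'(1+O(L/\hat\jmath))$ on
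$[\gsc_{j-L},\gsc_{j+L}]$. Therefore
\[
y_k-y_l=k-l+O\big(N^\e+L^2/\hat\jmath+LTN^{-1/3}\big)=k-l+o(R).
\]
So $y$ is a window, and Theorem~\ref{thm:gap} is proved. \qed

\subsection{Correlation functions: proof of Theorem \ref{thm:corr}}
We use Section~\ref{sec:law} with $\gamma=E_0$. Take $R=N^{\beta/400}$, and choose
$\e$ so that $N^{4n\e}\le R^{1/2}$. Let $s_0=t-T/(2N\varrho^2)$ and
$i_0=\cN_{s_0}(E)$. If $|i_0-i|>Nth^{3/2}/2$, which is negligible by
\eqref{eq:index}, we set $i_0=\lfloor i\rfloor$ instead. The index $i_0$ is known at
time $s_0$, and $i-N$ and $2N-i$ exceed $cNG\gg Nt$. So, as above, the eigenvalues
around $i_0+q$ form a window for each $|q|\le\Lambda$.

We may work with overwhelming probability, because $|\mathcal O|\le CN^n$. The
characteristic ending at $E+\ii\eta_*$ at time $t$ has speed $O(\log N)$ by
Lemma~\ref{lem:law}. During $[s_0,t]$ it therefore moves by $O(T\log N/N)$ and stays
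in $\cD$. Subtract \eqref{eq:l} at the times $t$ and $s_0$, and use
$|\ell_{s_0}'|\le C\log N$ on $\cD$ and \eqref{eq:pleijel}. This gives
$\cN_t(E)=i_0+O(TR)$. By \eqref{eq:count}, the points of Theorem~\ref{thm:corr} then
satisfy $x_{i_0+q}=q+O(TR+h\Lambda)$ for $|q|\le2\Lambda$.

By \eqref{eq:spacing}, only tuples with $|k_r-k_1|\le N^{4\e}$ contribute to
$\mathcal O(x)$. The integral in $v$ extends to $\R$ if $|x_{k_1}|\le\Lambda-C$, and
vanishes if $|x_{k_1}|\ge\Lambda+C$. Define a gap observable by
\[
F(\Delta\xi)=\sum_{l_2,\dots,l_n}\int_\R
O(v,v+\xi_{l_2}-\xi_0,\dots,v+\xi_{l_n}-\xi_0)\dd v,
\]
where the $l_r$ are distinct and $0<|l_r|\le N^{4\e}$. Then $\|F\|\le CR^{1/2}$, and
\[
\mathcal O(x)=\frac1{2\Lambda}\sum_{|q|\le\Lambda}F(\Delta x_{i_0+q+\,\cdot})
+O\big(R^{1/2}(TR/\Lambda+h)\big).
\]
The error is $o(1)$. By rigidity, the same representation by windows holds for
$\mathcal O(y)$, with $i_0$ replaced by the index of the classical location nearest
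to $E'$. Proposition~\ref{prop:compare}, applied to each $q$, shows that the
expectations of the two averages differ by $O(R^{-1/2})$. \qed

\end{document}
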